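\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\sq}{\hfill$\square$}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Competing Epidemics on Crossed Layers -- Founder Control and Stable Phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two SIS viruses on overlaid regular graphs, mean-field theory predicts that the larger reproduction number wins from every initial state in which it is present. We prove that the underlying Markov process can instead exhibit \emph{founder control}: whichever virus is established eradicates every finite invasion by the other, and every sufficiently sparse random one. Let Virus 1 spread along the rows of $\Z^2$ and Virus 2 along the columns, with strengths $\tau_1\le\tau_2$ above the one-dimensional epidemic threshold. Founder control holds if $\tau_2$ exceeds an absolute constant and the recovery rate of Virus 2 is a large enough multiple, depending on the strengths, of that of Virus 1. The ratio $\tau_2/\tau_1$ can be arbitrarily large. The conclusion persists on an open set of rates, in which both viruses use every lattice edge. If both are also imported at small rates, there are two distinct stationary phases. For every $m\ge2$, we likewise obtain $m$ stable phases for $m$ identical, sufficiently infectious viruses spreading along the axes of $\Z^m$. The two-virus results carry over to two overlaid cycles on $N=\ell^2+1$ nodes, where a sparse invader that is not imported dies in time $O(\log N)$ and the established virus persists for time $e^{c\sqrt N}$.
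\end{abstract}

\section{Introduction and overview}

Competing diseases, products and opinions often reach the same individuals through different channels. The \emph{bi-virus} model describes this by two graphs on one set of nodes. Each virus spreads on its own graph, a node carries at most one virus, and recovery gives no immunity. The basic question is whether the graphs and the rates determine which virus prevails. In practical terms, can a better product always displace an established one, given a large enough launch?

The model is defined by random infection and recovery events, but it is usually studied through mean-field ordinary differential equations (ODEs) \cite{prakash,sahneh,santos}. For undirected graphs, Doshi, Mallick and Eun \cite{doshi} describe a \emph{trichotomy}: both viruses vanish, one wins, or they coexist. Which case occurs depends on the graphs and on the strengths $\tau_k=\beta_k/\delta_k$, the ratios of infection to recovery rates, and not on the initial state. On regular graphs of equal degree the stronger virus wins. We ask whether this independence of the initial state holds for the random process itself.

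\subsubsection*{\textbf{Status Quo}}
For the ODE, two stable single-virus equilibria have been obtained using heterogeneous, asymmetric infection matrices \cite{ye1,ye2}. They cannot occur on regular graphs with homogeneous rates \cite{santos}.

The random process is known in probability as the multitype contact process. Neuhauser \cite{neuhauser} proved that on a lattice, with a common neighborhood and equal recovery rates, the stronger type eliminates the weaker from any translation-invariant initial state containing infinitely many of the stronger type. Later work found coexistence on trees \cite{cox}, on two-scale graphs \cite{lanchier}, with different dispersal ranges and block deaths \cite{chan}, and for hierarchical competition on scale-free graphs \cite{fernley}. Fixation probabilities of two types using two different graphs have been studied for the Moran process \cite{tkadlec}.

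There is a good reason to expect that the initial state is forgotten on a lattice. Even if a rare invader is at a disadvantage, a large colony appears somewhere by chance, and it then grows or shrinks according to which type advances across an interface. This is the principle of Durrett and Levin \cite{durrettlevin} that space selects a single winner even when the ODE is bistable. Toom's cellular automata \cite{toom} escape this principle on open sets of parameters \cite{bennett}, and simulations indicate the same for a contact process with cooperative births \cite{liu}. Those models have nonlinear local rules built in. We know of no earlier proof of such behavior for competing SIS epidemics, whose infection rates are linear.

\subsubsection*{\textbf{Our Contributions}}
We prove that the bi-virus process has a fourth outcome, founder control, on an open set of rates. We start from \emph{crossed} layers, in which each virus spreads along its own lattice axis, and allow all sufficiently small changes of the rates.
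\begin{itemize}
\item Take any two strengths above the one-dimensional threshold, the larger of which exceeds an absolute constant. Founder control holds once the stronger virus runs on a sufficiently faster time scale (Theorem \ref{thm:two}). So no fixed advantage in strength guarantees invasion.
\item Different time scales are not necessary. For every $m\ge2$, each of $m$ identical, sufficiently infectious viruses resists all the others at once (Theorem \ref{thm:many}).
\item In both cases the phases survive weak permanent importation of every virus. They also appear on finite overlaid cycles, which are connected, unweighted, regular graphs of the kind considered in \cite{doshi}.
\end{itemize}
The mechanism is that the winner at an interface depends on its orientation. The column virus advances across horizontal interfaces, and the row virus across vertical ones. A bounded colony of either virus lies between two interfaces that close in on it, whatever its size. Our main work is to show that both motions occur at the same rates. The passage from interface motion to stability follows ideas of Toom \cite{toom} and of Bramson and Gray \cite{bramson}.

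\subsubsection*{\textbf{Structure of the paper}}
Section \ref{sec:prelim} defines the models. Section \ref{sec:erosion} introduces the one-dimensional process that governs an interface. Section \ref{sec:main} states the main results and compares them with earlier work, and Section \ref{sec:end} concludes. Appendix \ref{app:sis} collects single-virus estimates, Appendix \ref{app:toom} proves a contour lemma, and Appendix \ref{app:proofs} contains the main proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Notations}
The unit vectors of $\Z^m$ are $e_1,\dots,e_m$. An interval of sites consists of the integers in it. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The $SIS$ Model}
In the SIS (contact) process on $\Z$, an infected site infects each susceptible neighbor at rate $\beta$ and recovers at rate $\delta$. Its strength is $\tau=\beta/\delta$. Let $\rho(\tau)$ be the probability that the infection survives forever from one site. This is also the prevalence in the endemic stationary state. It is positive exactly when $\tau>\tau_c$, where $1<\tau_c\le2$ \cite[Ch.~VI]{liggett}. Numerically $\tau_c\approx1.65$.

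We need one more quantity. Run the process on $\{0,1,2,\dots\}$ from the single site $0$, and forbid reinfection of $0$. Let $\sigma(\tau)$ be the probability that it dies out. Lemma \ref{lem:sigma} shows that
\begin{equation}\label{eq:sigma}
\sigma(\tau)<1\ \text{ for }\tau>\tau_c,\qquad \limsup_{\tau\to\infty}\tau\sigma(\tau)\le1 .
\end{equation}

\subsection{The Bi-Virus and Multi-Virus Models}
Let $m\ge2$. Each site of $\Z^m$ is susceptible or carries one of the viruses $1,\dots,m$. A susceptible site $z$ acquires Virus $k$ at rate
\[
\iota_k+\sum_{l=1}^m\beta_{kl}\,\#\{z'\in\{z-e_l,z+e_l\}: z'\text{ carries Virus }k\}.
\]
A site carrying Virus $k$ becomes susceptible at rate $\delta_k$. We call $\iota_k$ the import rate. The rate vector is $\vp=(\beta_{kl},\delta_k,\iota_k)$, and its neighborhoods are taken among non-negative vectors. The bi-virus model is the case $m=2$.

We call $\vp$ \emph{crossed} if all $\iota_k$ vanish, $\beta_{kl}=0$ for $k\ne l$, and $\beta_{kk},\delta_k>0$. In that case we write $\tau_k\triangleq\beta_{kk}/\delta_k$.

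For the finite version, let $\ell\ge3$ and $N=\ell^m+1$. Replace $\Z^m$ by $\Z_N$ and $e_l$ by $\ell^{l-1}$. We call this the model on \emph{overlaid cycles}. Since $\ell$ and $N$ are coprime, for crossed $\vp$ each virus spreads on a single cycle through all $N$ nodes. The covering map $z\mapsto\sum_l z_l\ell^{l-1}\bmod N$ is injective on every cube of $\Z^m$ with $\ell$ sites per side.

\section{Erosion in epidemic models}\label{sec:erosion}

Throughout this section $\vp$ is crossed, and either $m=2$ or all recovery rates are equal.

\subsection{The Graphical Construction -- A Primer}
Place Poisson \emph{$k$-arrows} at rate $\beta_{kk}$ on each directed edge parallel to $e_k$, and \emph{$k$-marks} at rate $\delta_k$ on each site, independently and at all real times. A $k$-arrow infects its head if the head is susceptible and the tail carries Virus $k$. A $k$-mark cures Virus $k$. When all recovery rates are equal, we use one common mark process for all viruses. An arrow is \emph{located} at its head.

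The process with rates $\vp'$ near $\vp$ is obtained by independently deleting some of these points and adding new arrows, marks and imports. Deleted and added points are called \emph{faults}. Their rate per site tends to zero as $\vp'\to\vp$. Unless we say otherwise, arrows and marks are those of $\vp$.

Fix a virus $r$, called the \emph{resident}, and call the others \emph{rivals}. Write sites as $(x,y)$, where $y$ is the coordinate along $e_r$ and $x\in\Z^{m-1}$. A \emph{column} has fixed $x$ and a \emph{level} has fixed $y$. Resident arrows stay in a column, and rival arrows stay in a level.

A \emph{path} moves forward in time within a column, jumps only along resident arrows, and meets no resident mark. If a path starts at a point carrying the resident and meets no rival and no fault, it carries the resident throughout. Two paths that exchange their vertical order must meet, because jumps have length one.

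Let $J=[a,b]$ be an interval in a column. A \emph{spine} of $J$ over $[s,u]$ is a path that stays in $J$ from time $s$ to time $u$. A \emph{downward crossing} of $J$ is a path in $J$ from $b$ to $a$. Upward crossings are defined likewise.

\begin{lemma}\label{lem:relay}
Suppose $J=[a,b]$ has a spine $\gamma_0$ over $[s,u]$ and a downward crossing within $[s,u]$. Let $\gamma$ be a path in $[a,\infty)$ from time $s$ to $(y,u)$, where $y\le\gamma_0(u)$. Then some path in $J$ leads from a point of $\gamma_0$ to $(y,u)$.\sq
\end{lemma}
\begin{IEEEproof}
If $\gamma$ meets $\gamma_0$, follow $\gamma$ from their last meeting. From then on it lies below $\gamma_0$, hence in $J$. Otherwise $\gamma$ lies below $\gamma_0$ throughout. The downward crossing then meets $\gamma_0$ and later $\gamma$, and so joins them.
\end{IEEEproof}

\subsection{The Wall Process}
We now describe the top level of an invading colony, which the resident attacks from above. A \emph{cell} of scale $L$ is specified by a rival $k$, a \emph{center} site $z$ and a \emph{final time} $t$. Label the site $z+je_k$ by $j$. An \emph{attack} on $j$ is a resident arrow into $j$ from the site above it, whose tail is reached by a path that starts at time $t-3L$ and stays strictly above the level of $z$.

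The \emph{wall process} of the cell runs on the sites $|j|<2L$ during $[t-2L,t]$. Its states are ordered as
\[
\text{blocked}<\text{susceptible}<\text{infected}.
\]
All sites start infected, and the sites $\pm2L$ are held infected. Infection spreads by $k$-arrows and is cured by $k$-marks. An attack turns a susceptible site into a blocked one, and a resident mark makes a blocked site susceptible. Every update preserves the order, and additional attacks only lower the state. This is the stochastic form of the southeast ordering used in \cite{doshi}.

The \emph{core} of the cell is $[-L,L]\times[t-L,t]$. The cell \emph{fails} if some point of its core is infected in the wall process. Let $q(L)$ be the probability of failure, maximized over the rivals. We say that the resident \emph{erodes} its rivals if, for some $L$,
\begin{equation}\label{eq:erode}
q(12^iL)\le2^{-2^i}\qquad\text{for all }i\ge0 .
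\end{equation}
This property can be checked at a single scale.

\begin{proposition}\label{prop:finite}
There is an absolute constant $q_0>0$, and for every $\lambda>\tau_c$ a number $L_0(\lambda)$, with the following property. If $\tau_r\ge\lambda$, $\delta_r\ge1$, and $q(L)\le q_0$ for some $L\ge L_0(\lambda)$, then \eqref{eq:erode} holds.\sq
\end{proposition}

\section{Founder control in the Bi-Virus model}\label{sec:main}

We first say precisely what it means for an established virus to be safe. An initial state is an \emph{$\alpha$-sparse invasion} of Virus $r$ if the sites are independent and each carries Virus $r$ with probability at least $1-\alpha$. It is a \emph{finite invasion} if it is deterministic and all but finitely many sites carry Virus $r$.

\begin{definition}\label{def:stable}
Virus $r$ is a \emph{stable resident} at a crossed vector $\vp$ if, for every $\eta>0$, there are a neighborhood $U$ of $\vp$ and constants $\alpha,T,c,C>0$ such that the following hold for all rates in $U$.
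\begin{itemize}
\item[(S1)] From any $\alpha$-sparse invasion, for every site $z$ and every $t\ge T$,
\[
\Prob(z\text{ carries a rival at time }t)\le\eta,\qquad
\Prob(z\text{ carries Virus }r\text{ at time }t)\ge\rho(\tau_r)-\eta .
\]
\item[(S2)] If no rival is imported, the first probability is at most $Ce^{-ct}$. Moreover, after any finite invasion all rivals die out in finite time almost surely.
\item[(S3)] On overlaid cycles with $\ell$ large, (S1) holds for $T\le t\le e^{c\ell}$. If no rival is imported, the rivals in an $\alpha$-sparse invasion are extinct by time $C\log N$ with probability at least $1-1/N$.
\end{itemize}
There is \emph{founder control} at $\vp$ if every virus has strength above $\tau_c$ and is a stable resident.
\end{definition}

\begin{theorem}[Erosion implies stability]\label{thm:stable}
Let $\vp$ be crossed, with $m=2$ or with equal recovery rates. If $\tau_r>\tau_c$ and Virus $r$ erodes its rivals, then it is a stable resident.\sq
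\end{theorem}

Our main result is that two viruses can erode each other.

\begin{theorem}[Founder control for two viruses]\label{thm:two}
Let $m=2$ and $\tau_1,\tau_2>\tau_c$. There is $D=D(\tau_1,\tau_2)$ such that, at every crossed vector with these strengths and $\delta_2/\delta_1\ge D$,
\begin{itemize}
\item[(i)] Virus 1 is a stable resident;
\item[(ii)] if $\tau_1\sigma(\tau_2)<\tau_c$, then Virus 2 is also a stable resident, so there is founder control.
\end{itemize}
There is an absolute constant $\tau_0$ such that the condition in (ii) holds whenever $\tau_1\le\tau_2$ and $\tau_2\ge\tau_0$.\sq
\end{theorem}

\begin{IEEEproof}[Sketch of the proof]
The two viruses erode each other for different reasons. Attacks by the slow virus succeed at a small but positive rate. They cut a wall of the fast virus into finite segments, in which the fast virus dies before the cuts heal. Attacks by the fast virus leave an uninfected wall site available only a fraction $\sigma(\tau_2)$ of the time. A wall of the slow virus therefore behaves as an SIS process of strength $\tau_1\sigma(\tau_2)$, which is subcritical. The details are in Appendix \ref{app:proofs}.
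\end{IEEEproof}

\begin{theorem}[Founder control for identical viruses]\label{thm:many}
There is an absolute constant $\tau_*$ such that, for every $m\ge2$, there is founder control at each crossed vector with $\delta_1=\dots=\delta_m$ and $\tau_1=\dots=\tau_m\ge\tau_*$.\sq
\end{theorem}

\begin{corollary}[Stable phases]\label{cor:phases}
Let $\vp$ be as in Theorem \ref{thm:two}(ii) or Theorem \ref{thm:many}. For all rates near $\vp$, including those with every infection and import rate positive, the process on $\Z^m$ has $m$ distinct translation-invariant stationary distributions. In the $r$-th of them, Virus $r$ is more prevalent than all the others together.\sq
\end{corollary}

\subsubsection*{\textbf{Comparison to existing literature}}
Two overlaid cycles are regular of equal degree. The two spectral invasion numbers of \cite{sahneh,doshi} then equal $\tau_1/\tau_2$ and $\tau_2/\tau_1$. For $\tau_c<\tau_1<\tau_2$, the ODE converges to the endemic state of Virus 2 whenever that virus is initially present, whatever the recovery rates \cite{santos,doshi}. Under the hypotheses of Theorem \ref{thm:two}, the random process can start with Virus 2 on a positive fraction of the nodes and lose it in time $O(\log N)$. This is not due to the error in the single-virus threshold, since both strengths exceed the true threshold $\tau_c$.

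Theorem \ref{thm:many} covers a neighborhood of the symmetric point. It therefore includes two viruses with equal recovery rates and different total infection rates, both using every edge of $\Z^2$, where the stronger one cannot invade. So Neuhauser's theorem \cite{neuhauser} does not extend to different symmetric, irreducible dispersal kernels. By (S2) there is also no critical colony size beyond which the invader succeeds, in contrast to the picture in \cite{durrettlevin}.

\section{Concluding Remarks}\label{sec:end}
The graphs and the rates need not determine the winner of two competing epidemics. On and near crossed layers, an established virus can resist a much stronger one, while the reverse invasion fails as well. Our proof needs strongly anisotropic spreading, and it gives no useful numerical values for the neighborhood $U$ or the seeding density $\alpha$. It does not locate the boundary of the founder control region. It also leaves open the case of equal strengths close to $\tau_c$, and whether mild differences in the shapes of the two neighborhoods are enough.

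\appendices

\section{Results on the One-Dimensional SIS Process}\label{app:sis}

In this appendix the recovery rate is $1$. We use the following published results.

\begin{theorem}\label{thm:known}
For the SIS process on $\Z$ the following hold.
\begin{itemize}
\item[(a)] \cite[Ch.~VI]{liggett} If $\tau<\tau_c$, the prevalence at time $t$ from the fully infected state is at most $Ce^{-ct}$.
\item[(b)] \cite{dg}, \cite[Ch.~VI]{liggett} If $\tau>\tau_c$, there is $a>0$ such that, starting from $(-\infty,0]$, the rightmost infected site at time $t$ is below $at$ with probability at most $Ce^{-ct}$.
\item[(c)] \cite{ds} If $\tau>\tau_c$ and $S_h$ is the extinction time of the process restricted to $[1,h]$ and started fully infected, then $h^{-1}\log S_h$ converges in probability to a positive constant.\sq
\end{itemize}
\end{theorem}

\begin{lemma}\label{lem:paths}
For each $\lambda>\tau_c$ there are $K\ge1$ and $c,C>0$ such that, for all $\tau\ge\lambda$ and $h\ge1$,
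\begin{itemize}
\item[(a)] $[1,h]$ has a spine over $[0,t]$ with probability at least $1-Cte^{-ch}$;
\item[(b)] $[1,h]$ has a crossing in a prescribed direction within $[0,Kh]$ with probability at least $1-Ce^{-ch}$;
\item[(c)] with probability at least $1-Ce^{-ch}$, some infinite path in $[1,\infty)$ starts at time $0$ and stays in $[1,h]$ during $[0,1]$.\sq
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Adding arrows only helps, so take $\tau=\lambda$.

(a) Restarting from the fully infected state at multiples of $t$ gives $\E S_h\le t/\Prob(S_h\le t)$. Theorem \ref{thm:known}(c) gives $\E S_h\ge ce^{ch}$.

(b) A path from $(-\infty,0]$ to $[h,\infty)$ contains an upward crossing. Apply Theorem \ref{thm:known}(b) and reflection.

(c) Put $I_0=[1,h]$, $I_i=(2^{i-1}h,2^ih]$ and $t_i=K2^{i+1}h$. For every $i\ge0$, ask for a spine of $I_i$ over $[0,t_{i+1}]$ and an upward crossing of $[1,2^{i+1}h]$ within $[t_i,t_{i+1}]$. This crossing leads from the $i$-th spine to the next one. By (a) and (b) the failure probabilities sum to at most $Ce^{-ch}$.
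\end{IEEEproof}

The process on $[1,\infty)$ started from site $1$ fills $[1,h]$ with positive probability. By (c) and the Markov property, it survives with a probability $\rho_+(\tau)>0$ whenever $\tau>\tau_c$.

\begin{lemma}\label{lem:sigma}
The relations \eqref{eq:sigma} hold.\sq
\end{lemma}
\begin{IEEEproof}
The first follows from $\rho_+(\tau)>0$. For the second, put $h=\lfloor\sqrt\tau\rfloor$. When $i\ge1$ sites are infected, their number falls at rate $i$ and rises at rate at least $\tau$. The function $f(i)=\sum_{j=i}^hj!\,\tau^{-j}$ is decreasing and satisfies
\[
\tau\big(f(i+1)-f(i)\big)+i\big(f(i-1)-f(i)\big)=0,\qquad1\le i\le h .
\]
By optional stopping, the number hits $0$ before $h+1$ with probability at most $f(1)/f(0)\le\tau^{-1}+O(\tau^{-2})$. By Poisson tail bounds, it hits neither by time $1$ with probability at most $Ce^{-c\tau}$. If it hits $h+1$ by time $1$, the infection has crossed $[1,h]$. It has then met the path of Lemma \ref{lem:paths}(c), if that path exists, and survives. Hence $\sigma(\tau)\le\tau^{-1}+O(\tau^{-2})$.
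\end{IEEEproof}

\section{A Contour Lemma}\label{app:toom}

The next lemma is a case of Toom's argument \cite{toom}, in the form developed in \cite{berman,gacs,sst}. We include the proof because we need the information on time that it gives.

A \emph{vertex} is a triple $v=(i,j,n)\in\Z^{m-1}\times\Z\times\Z_{\ge0}$, with height $j$ and generation $n$. Suppose that some vertices are called \emph{dirty} and some are called \emph{errors}, subject to the following rule.
\begin{itemize}
\item[(R)] If $v=(i,j,n)$ is dirty and not an error, then $n\ge1$ and there are dirty vertices $v^+=(i',j+1,n-1)$ and $v^-=(i'',j-1,n-1)$ with $\|i'-i\|_\infty\le1$ and $\|i''-i\|_\infty\le1$.
\end{itemize}
A \emph{walk} is a sequence of vertices whose steps have sup-norm at most $2$.

\begin{lemma}\label{lem:toom}
For every dirty vertex $v$ of generation $n$ there are $M\ge1$ and a walk from $v$ with at most $3(M-1)$ steps that stays in generations $(n-M,n]$ and visits at least $M$ distinct errors.\sq
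\end{lemma}
\begin{IEEEproof}
Fix a choice of $w^\pm$ for each dirty non-error $w$. Let $G_n$ be the graph on the dirty vertices of generation at most $n$ with edges $\{w,w^\pm\}$. Allow three kinds of steps: $w\to w^+$, $w^-\to w$, and a \emph{fork} between $w^+$ and $w^-$ in either direction.

We claim that any $a,b$ of generation $n$ in the same component of $G_n$ are joined, inside that component, by such a walk that visits more distinct errors than it has forks. We use induction on $n$. If $a$ or $b$ is an error, it is isolated in $G_n$, so $a=b$ and the trivial walk works. This covers $n=0$.

Otherwise, the components of $G_{n-1}$ contained in the given component are linked to one another by forks of its vertices of generation $n$. Choose a chain of distinct such components, from the one containing $a^+$ to the one containing $b^-$. Step from $a$ to $a^+$, traverse each component using the induction hypothesis, pass between components by forks, and step from $b^-$ to $b$. The components are disjoint, so their errors are distinct. A chain of $s$ components uses $s-1$ new forks, which proves the claim.

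Take $a=b=v$, and let $M-1$ be the number of forks. A fork lowers the height by at most $2$, and every other step raises it by $1$. As the walk is closed, there are at most $2(M-1)$ other steps. Exactly half of them lower the generation, so the walk stays in generations at least $n-M+1$.
\end{IEEEproof}

We call such a walk, with $M$ of its errors selected, a \emph{contour of size $M$}. From a given vertex there are at most $\Gamma^M$ possible contours of size $M$, where $\Gamma\triangleq(2\cdot5^{m+1})^3$.

\section{Proofs of the Main Results}\label{app:proofs}

\subsection{From one scale to all scales}

\begin{IEEEproof}[\textbf{Proof of Proposition \ref{prop:finite}}]
Consider a large cell of scale $12L$ with center $0$ and final time $0$. Call a cell of scale $L$ on the same line, for the same rival, \emph{small} if its center is in $L\Z\cap[-20L,20L]$ and its final time is in $L\Z\cap[-20L,0]$. There are fewer than $10^3$ small cells, and each runs inside the space-time region of the large one.

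Let $h=\lfloor\delta_rL/K\rfloor$. Let $E$ be the event that, in each column of the large cell, the $h$ sites just above the wall have a spine over $[-36L,0]$ and a downward crossing within each $[iL,(i+1)L]$, $-36\le i<0$. Lemma \ref{lem:paths} and $\delta_r\ge1$ give $\Prob(E^c)\le C_1e^{-c_1L}$, with constants depending only on $\lambda$. On $E$, Lemma \ref{lem:relay} shows that every attack of a small cell is an attack of the large cell. By monotonicity, the wall process of the large cell is then below that of each small cell.

Suppose that $E$ holds and the large cell fails. Trace the infection backward from an infected point of its core, until it has first moved $8L$ in space or $8L$ in time. The two endpoints lie in the cores of two small cells, and both of these fail. Their centers, or their final times, differ by at least $6L$. They therefore use disjoint sets of Poisson points, and
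\[
q(12L)\le C_0\,q(L)^2+C_1e^{-c_1L},\qquad C_0=10^6 .
\]
Take $q_0=1/(4C_0)$. Choose $L_0$ so that $4C_0C_1e^{-c_112^iL_0}\le2^{-2^{i+1}}$ for all $i\ge0$. Induction then gives $2C_0\,q(12^iL)\le2^{-2^i}$.
\end{IEEEproof}

\subsection{Erosion of a block}

Assume the hypotheses of Theorem \ref{thm:stable}. Let $L$ be a large member of the sequence of scales in \eqref{eq:erode}. Along that sequence $q(L)$ decays faster than every power of $L$. Put
\[
H=\lfloor\sqrt L\rfloor,\qquad T=4LH,\qquad W=L^2 .
\]
Partition $\Z^m$ into the blocks $B(i,j)=(iW+[0,W)^{m-1})\times(jH+[0,H))$. A block is \emph{clean} at time $t$ if it contains no rival, and every site reached at time $t$ by a path inside the block from time $t-L$ carries the resident.

\begin{lemma}\label{lem:block}
Let $\varepsilon>0$. If $L$ is large and then $\vp'$ is close enough to $\vp$, there is for each $\Delta\in[T,2T]$ an event of probability at least $1-\varepsilon$ with two properties.
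\begin{itemize}
\item[(a)] It depends only on points and faults located in $B(0,0)$ and the $3^m-1$ surrounding blocks during $[-L,\Delta]$.
\item[(b)] On this event, $B(0,0)$ is clean at time $\Delta$ if all $B(i,1)$ with $\|i\|_\infty\le1$ are clean at time $0$, or if all $B(i,-1)$ with $\|i\|_\infty\le1$ are.\sq
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We treat the upper blocks, and then intersect the event with its mirror image. Write $R_s=[-s,W+s)^{m-1}$, and require the following.
\begin{itemize}
\item[(E1)] There is no fault in $R_W\times[0,2H)$ during $[0,\Delta]$.
\item[(E2)] No time-ordered chain of rival arrows in the levels $[H,2H)$ leads from outside $R_W$ into $R_{W/2}$ during $[0,\Delta]$.
\item[(E3)] Each column over $R_W$ has a spine of $[H,2H)$ over $[-L,\Delta]$, and a downward crossing of $[0,2H)$ within every subinterval of $[0,\Delta]$ of length $L$.
\item[(E4)] No cell of scale $L$ fails that has its center in $R_{W/2}\times[0,H)$ and its final time in $(\Delta+L\Z)\cap[3L,\Delta]$.
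\end{itemize}
Up to factors polynomial in $L$, (E2) fails with probability at most $(CT)^{W/2}/(W/2)!$, and (E4) with probability at most $q(L)$. For (E3) the bound is $e^{-cH}$, by Lemma \ref{lem:paths} applied to consecutive time intervals of length $L/2$. All three probabilities tend to zero. With $L$ fixed, the probability of (E1) tends to one as $\vp'\to\vp$.

On (E3), Lemma \ref{lem:relay} shows that the attacks in (E4) can be determined from paths below level $2H$. Here we use that a downward crossing of $[0,2H)$ contains one of $[a,2H)$ for every $0\le a\le H$. This proves (a).

For (b), we show by induction on $s=0,\dots,H$ that
\begin{equation}\label{eq:clear}
R_{W/2-2Ls}\times[H-s,2H)\ \text{ contains no rival during }[3Ls,\Delta].
\end{equation}
For $s=0$ this follows from cleanness, (E1) and (E2). By cleanness, the spines over $R_{W/2}$ carry the resident at time $0$. They therefore carry it throughout $[0,\Delta]$.

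Assume \eqref{eq:clear} for some $s<H$. Take a rival $k$, a site $z$ of level $H-s-1$ over $R_{W/2-2L(s+1)}$, and a time $u\in[3L(s+1),\Delta]$. Choose the cell of (E4) for $k$ with center $z$ and final time $t\in[u,u+L)$. Its columns lie over $R_{W/2-2Ls}$, and $t-3L\ge3Ls$. By Lemma \ref{lem:relay}, the tail of each of its attacks is reached from a spine by a path inside the region \eqref{eq:clear}. So that tail carries the resident.

In the true process on the sites of the cell, regard Virus $k$ as ``infected'' and every other virus as ``blocked''. Blocked sites are cured by the resident marks, because either $m=2$ or the marks are common. The true process thus undergoes every update of the wall process. Its other updates only turn susceptible sites into blocked ones, and its initial and boundary states are no higher. It therefore stays below the wall process. Since the cell does not fail, $z$ does not carry Virus $k$ at time $u$. This completes the induction.

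We have $W/2\ge2LH$ and $\Delta-L\ge3LH$. Hence $R_0\times[0,2H)$ contains no rival during $[\Delta-L,\Delta]$. Lemma \ref{lem:relay} with $J=[0,2H)$ now shows that $B(0,0)$ is clean at time $\Delta$.
\end{IEEEproof}

\subsection{Stability}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:stable}}]
Let $\theta>0$ be small, depending only on $m$ and $\eta$, and put $\varepsilon=\theta^{3^{m+1}}$. Choose $L$ as in Lemma \ref{lem:block}, then $\alpha=\varepsilon/(W^{m-1}H)$, and finally the neighborhood $U$. Given $t\ge T$, put $n=\lfloor t/T\rfloor$ and $\Delta=t/n\in[T,2T]$.

Call the vertex $(i,j,s)$ dirty if $B(i,j)$ is not clean at time $s\Delta$. For $s\ge1$, call it an error if the event of Lemma \ref{lem:block}, translated to $B(i,j)$ and to starting time $(s-1)\Delta$, fails. For $s=0$, call it an error if some site of the block does not initially carry the resident. Rule (R) holds. Each vertex is an error with probability at most $\varepsilon$, and these events are independent for vertices that are congruent modulo $3$ in all coordinates. So, for every finite set $F$ of vertices,
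\begin{equation}\label{eq:errors}
\Prob(\text{all vertices of }F\text{ are errors})\le\theta^{|F|}.
\end{equation}

\emph{Proof of (S1).} By Lemma \ref{lem:toom}, a vertex is dirty with probability at most $\sum_{M\ge1}(\Gamma\theta)^M\le\eta/3$. This gives the first bound.

For the second, position the blocks so that $z$ is at mid-height in its block. By time reversal, with probability at least $\rho(\tau_r)$ some path from time $t-L$ reaches $(z,t)$. For large $L$, the top and bottom thirds of the column of $z$ in the block have spines over $[t-L,t]$ with probability at least $1-\eta/3$. If the path meets these spines, replace its part before the last meeting by the spine. In either case we get a path inside the block. If the block is clean, $z$ carries the resident. This has probability at least $\rho(\tau_r)-2\eta/3$.

\emph{Proof of (S2).} Suppose that $z$ carries a rival at time $t$. As rivals are not imported, this infection descends from time $0$ along a chain of rival arrows of the $\vp'$ process. Let $v_s$ be the vertex of generation $s$ whose block contains the ancestor at time $s\Delta$. All of $v_0,\dots,v_n$ are dirty.

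Let $b_1$ and $b_2$ be the total rates of rival arrows into a site from its own level and from other levels. On $U$ the rate $b_1$ is bounded, and $b_2$ is as small as we wish. The expected number of chains ending at $(z,t)$ with $a_1$ and $a_2$ arrows of the two kinds is $(b_1t)^{a_1}(b_2t)^{a_2}/(a_1!\,a_2!)$. Since $t\le2nT$,
\begin{align*}
\Prob(\text{some chain has }a_1\ge nW)&\le e^{-nW+2(eb_1+b_2)nT}\le e^{-n},\\
\Prob(\text{some chain has }a_2\ge n)&\le\big(2eb_2T\,e^{2(b_1+b_2)T}\big)^n\le e^{-n}.
\end{align*}
The first line holds for large $L$, and the second after shrinking $U$. Outside these events, the spatial $\ell^1$-lengths of the steps of $v_n,\dots,v_0$ sum to at most $(m+2)n$. There are at most $\Gamma_1^n$ such sequences, where $\Gamma_1$ depends only on $m$.

Take a contour from $v_n$, of size $M_1$. Then take one from $v_{n-M_1}$, of size $M_2$, and continue until the sizes sum to some $M>n$. By Lemma \ref{lem:toom} these contours occupy disjoint ranges of generations, so they contain $M$ distinct errors. There are at most $2^M$ ways to write $M$ as an ordered sum. For small $\theta$, \eqref{eq:errors} gives
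\begin{equation}\label{eq:decay}
\Prob(z\text{ carries a rival at time }t)\le2e^{-n}+\Gamma_1^n\sum_{M>n}(2\Gamma\theta)^M\le3e^{-n}.
\end{equation}

For a finite invasion on $f$ sites, at most $f$ vertices of generation $0$ are errors. So \eqref{eq:errors} and \eqref{eq:decay} hold with an extra factor $\theta^{-f}$. By counting chains of arrows, with probability tending to one all rivals at time $t$ lie within distance $Ct$ of the invaded sites. Summing \eqref{eq:decay} over this region shows that the probability of any rival at time $t$ tends to zero. Extinction is permanent, so it occurs almost surely.

\emph{Proof of (S3).} Lift the process on $\Z_N$ periodically to $\Z^m$. Rule (R) still holds. Let $n_*=\lfloor a\ell\rfloor$, where $a>0$ is small in terms of $W$ and $m$. Since the covering map is injective on cubes of side $\ell$, \eqref{eq:errors} holds for sets $F$ of spatial diameter at most $(m+20)n_*$.

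Let $\mathcal B$ be the event that some walk of $n_*$ vertices, in generations at most $n$, visits at least $n_*/4$ distinct errors. Up to periodicity there are at most $N(n+1)$ starting positions. For small $\theta$,
\[
\Prob(\mathcal B)\le N(n+1)\,\Gamma^{n_*/3}\theta^{n_*/4}\le N(n+1)e^{-n_*}.
\]
A contour of size $M>n_*$ can be cut into at most $4M/n_*$ walks of at most $n_*$ vertices. One of them contains at least $n_*/4$ of its errors. Outside $\mathcal B$, therefore, every contour has size at most $n_*$, and \eqref{eq:errors} applies to it. The proof of (S1) goes through with the additional error $\Prob(\mathcal B)$, which is at most $\eta/3$ for $t\le e^{c\ell}$.

For $n\le n_*$, the contours used in \eqref{eq:decay} together have spatial diameter at most $(m+14)n_*$. The expected numbers of chains are unchanged. So \eqref{eq:decay} holds with $\Prob(\mathcal B)$ added. Take $n=\lceil3\log N\rceil$ and sum over the $N$ nodes.
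\end{IEEEproof}

\subsection{Mutual erosion}

In this subsection cells have center $0$ and final time $0$. We use the following observation twice.

\begin{lemma}\label{lem:spin}
Consider a monotone, translation-invariant, nearest-neighbor process on $\{0,1\}^\Z$ whose density from the all-one state decays exponentially. Run it on $|j|<2L$ during $[-2L,0]$, with all initial and boundary values equal to $1$. The probability of a $1$ in the core tends to zero as $L\to\infty$.\sq
\end{lemma}
\begin{IEEEproof}
Fix $(j,u)$ in the core. Restarting from all ones at time $u-aL$ can only raise its value. If $a>0$ is small, a chain of updates leads from the boundary to $j$ within time $aL$ with probability at most $Ce^{-cL}$. So $(j,u)$ has value $1$ with probability at most $Ce^{-cL}$. The first $1$ in the core remains until the next integer time with probability bounded below. Sum over the $O(L^2)$ integer points of the core.
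\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:two}}]
Scale time so that $\delta_1=1$, and keep $\tau_1,\tau_2$ fixed. For each choice of resident we prove
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}\ \limsup_{\delta_2\to\infty}\ q(L)=0 .
\end{equation}
This suffices. The number $L_0$ in Proposition \ref{prop:finite} does not depend on $\delta_2\ge1$, so the resident erodes its rival for all large $\delta_2$, and Theorem \ref{thm:stable} applies.

\emph{(i) The resident is Virus 1.} For an integer $s\in[-2L+1,-1]$, call a wall site \emph{guarded} at $s$ if both of the following hold.
\begin{itemize}
\item It has no resident mark in $[s-1,s+1]$.
\item It is attacked in $[s-\frac12,s]$, and the last rival point located there before the first such attack is a mark later than $s-1$.
\end{itemize}
A guarded site is blocked throughout $[s,s+1]$. By time reversal and $\rho_+(\tau_1)>0$, the probability of an attack in $[s-\frac12,s]$ is bounded below. Given the resident points, the condition on rival points has probability at least $(1-e^{-1/2})/(1+2\tau_2)$. So a site is guarded at $s$ with probability at least some $p_0>0$ that does not depend on $L$ or on $\delta_2>1$. These events are independent for different sites. With probability at least $1-4L(1-p_0)^{L-1}$, each of the intervals $(-2L,-L)$ and $(L,2L)$ therefore contains a blocked site at every time in $[-2L+1,0]$.

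Now condition on the resident points. Call the time $-L$, and the times of resident points located on the wall, \emph{checkpoints}. They are finitely many, distinct, and independent of $\delta_2$. Between consecutive checkpoints the blocked set is constant. On a segment between two blocked sites, the rival is then an SIS process of strength $\tau_2$ on a finite set, sped up by the factor $\delta_2$. With probability tending to one as $\delta_2\to\infty$, just before every checkpoint no infected site lies between two blocked sites.

Suppose that both events hold, and consider a checkpoint in $[-L,0]$. At most one site changes at that time. So each of the two side intervals has a site that is blocked both before and after it. No site between these two is infected, and none can become infected before the next checkpoint. Hence the cell does not fail. This proves \eqref{eq:limit}.

\emph{(ii) The resident is Virus 2.} Condition on the rival points of the cell. Let $g>0$ be smaller than all gaps between their times and the time $-2L$. Consider a rival arrow into $j$ at time $u$. With probability tending to one, $j$ has a resident mark in $(u-g,u)$. Call the arrow \emph{open} if $j$ is not attacked between the last such mark and $u$. If $j$ is uninfected just before $u$, it is uninfected throughout $(u-g,u)$. It is then susceptible just before $u$ exactly when the arrow is open.

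To decide whether the arrow is open, explore resident paths backward from $(j,u)$, without returning to the wall once it has been left. This exploration is the process that defines $\sigma(\tau_2)$, sped up by $\delta_2$. The arrow is open exactly when the exploration dies before reaching time $-3L$. Except with probability tending to zero, this is the same as dying before reaching $u-g$. The latter events are independent for different arrows, and their probabilities tend to $\sigma(\tau_2)$.

The infected set of the wall process thus converges in total variation to an SIS process in which each arrow is retained independently with probability $\sigma(\tau_2)$. Its strength is $\tau_1\sigma(\tau_2)<\tau_c$. Theorem \ref{thm:known}(a) and Lemma \ref{lem:spin} give \eqref{eq:limit}.

The last assertion of the theorem follows from \eqref{eq:sigma} and $\tau_c>1$.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Theorem \ref{thm:many}}]
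Take the recovery rate to be $1$ and write $\tau$ for the common strength. The law of the wall process does not depend on $m$, the resident or the rival. Fix $L$, condition on the marks in the wall and in the two levels above it, and let $\tau\to\infty$.

These marks are finitely many and occur at distinct times. With probability tending to one, the two sites above each wall site reinfect one another after each of their marks, before any further mark occurs. So after a mark on the wall, the vacated site is attacked at rate $\tau$ until the next mark. If it has $\nu$ infected neighbors, it is infected at rate $\nu\tau$. Hence $q(L)$ converges to the failure probability of the following two-state process: each site is updated at rate $1$, and becomes infected with probability $\nu/(\nu+1)$ and blocked otherwise.

This process is monotone. Let $u(t)$ be its density of infection on $\Z$ from the fully infected state. For $\nu\in\{0,1,2\}$ we have $\nu/(\nu+1)=\nu/2-\frac13\mathbf 1_{\{\nu=2\}}$. Translation invariance therefore gives
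\[
u'(t)=-\tfrac13\,\Prob(-1\text{ and }1\text{ are infected at time }t).
\]
If $0$ is infected at time $t-1$, then with probability at least some $c>0$ it is not updated during $[t-1,t]$ and both its neighbors are infected at time $t$. Since $u$ is non-increasing, $u'(t)\le-\frac c3u(t-1)\le-\frac c3u(t)$ for $t\ge1$. So $u$ decays exponentially.

By Lemma \ref{lem:spin} we can fix $L\ge L_0(3)$ with $\lim_{\tau\to\infty}q(L)<q_0$. Proposition \ref{prop:finite} and Theorem \ref{thm:stable} finish the proof.
\end{IEEEproof}

\begin{IEEEproof}[\textbf{Proof of Corollary \ref{cor:phases}}]
Take $\eta<\frac12\min_r\rho(\tau_r)$ and intersect the $m$ neighborhoods from Definition \ref{def:stable}. Start with Virus $r$ at every site. The process is Feller on a compact space, so a subsequence of its time-averaged laws converges to a translation-invariant stationary distribution \cite[Ch.~I]{liggett}. By (S1), Virus $r$ has prevalence greater than $\eta$ in this distribution, and its rivals together have prevalence at most $\eta$. The $m$ distributions are therefore distinct.
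\end{IEEEproof}

\end{document}
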